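# SYMMETRY AND THE LIMITS OF ONE-MESSAGE LAZY AGGREGATION IN NON-CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

New Lazy Aggregation (NLA) lets a federated client skip an upload after comparing its new gradient with one stored vector. We study all strategies of this form: a client whose last upload was $h$ sends its new stochastic gradient $x$, unaltered, with probability $a(h,x)$. Our setting is smooth non-convex SGD with bounded unbiased gradients, full participation and a constant step size. NLA has a worst-case error floor, whose order we determine. We then classify the continuous rules that have no floor. When the sample gradients are Lipschitz in the model, they are exactly the symmetric rules that are positive off the diagonal. When only the mean gradient is Lipschitz and the dimension is at least two, they are exactly the products $u(h)u(x)$ with $u$ positive and affine. Finally, for Lipschitz samples and regular symmetric rules with $a(h,x)\asymp\|x-h\|^p$, $p\ge1$, the best worst-case rate for the average squared gradient is $\Theta(T^{-2/\max\{4,p+2\}})$ for any fixed number $m\ge2$ of clients. Thus $p=2$ is the laziest order that keeps the rate of SGD.

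## 1 INTRODUCTION

In federated learning (FL), clients train a shared model by repeatedly sending updates to a server. Lazy aggregation reduces this traffic by letting the server reuse an old update when the new one is similar. The original test of Chen et al. (2018) refers to a window of past models. The NLA strategy of Anonymous, *Bidirectional Communication-Efficient Non-Convex Adaptive Federated Learning*, removes the window: a client skips whenever $\|x-h\|\le\tau\|h\|$.

This economy raises two difficulties. 1) Bias. The convergence bound for NLA, Theorem 4.1 of that paper, contains a term proportional to $\tau$ that does not decay with the number of rounds $T$. 2) Unbounded staleness. A stored gradient can survive arbitrarily long, and its lifetime depends on its own noise. Analyses based on bounded delays therefore do not apply.

The bias could be an artifact of the proof, a defect of this particular test, or a price of keeping only one vector. We therefore ask: **Which tests that remember only the last message allow exact convergence, and how lazy can they be?**

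**Main contributions**

We consider SGD with a constant step size, full participation, and one unbiased gradient of norm at most $G$ per client and round.

• We show that every rule which surely skips some changed gradient has an error floor, however the server uses the stored vectors. For NLA with $\tau\le1$, the worst-case floor of SGD is $\Theta(\tau^2G^2)$ (Theorem 4.1).

• We give two exact classifications of the continuous rules with no floor. With Lipschitz sample gradients, the condition is symmetry together with positivity off the diagonal (Theorem 4.2). With only a Lipschitz mean gradient, as in the analysis of NLA, the condition in dimension $d\ge2$ is $a(h,x)=u(h)u(x)$ with $u$ positive and affine (Theorem 4.3).

• For Lipschitz sample gradients, we prove convergence rates for symmetric rules of order $p\ge1$, including a randomized version of NLA (Theorem 4.4). They need no error feedback, forced refresh, decaying threshold or lower bound on the noise.

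• We prove lower bounds that match these rates in $T$ for every $p\ge1$ and every fixed $m\ge2$. For $p<2$ and large $T$, they also match in $m$ and in the noise level (Theorem 4.5 and Corollary 4.1).

## 2 RELATED WORK

**Lazy Aggregation:** LAG (Chen et al., 2018) and LAQ (Sun et al., 2019) compare the change in a gradient with recent changes in the model. Richtárik et al. (2022) obtain an $\mathcal O(1/T)$ rate for exact gradients, using a test that also stores the previous computed gradient. For stochastic gradients, LASG (Chen et al., 2020) uses past iterates and a maximum delay, and LENA (Ghadikolaei et al., 2021) keeps an error accumulator. These works give sufficient conditions for particular tests with additional state. We give necessary and sufficient conditions for the class to which NLA belongs.

**Event-Triggered Communication:** Bounds for constant thresholds typically contain a non-vanishing term; Zhai et al. (2026) give a recent example in gossip learning. Randomized triggers were used for state estimation by Han et al. (2015). Chen et al. (2022) sample clients according to the size of their updates and restore unbiasedness by reweighting. Our messages are never reweighted.

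**Markovian Noise:** Symmetric acceptance preserves the proposal distribution by detailed balance (Hastings, 1970). The use of a Poisson equation in stochastic approximation is classical (Benveniste et al., 1990). Non-convex rates such as those of Karimi et al. (2019) assume uniform regularity of its solution. Here the relaxation time is unbounded as the noise shrinks. We instead prove that the chain of *uploads* satisfies a Doeblin condition whose constant is independent of the noise law. The alternating noise laws behind Theorem 4.3 are inspired by Parrondo's games (Harmer & Abbott, 1999).

**Notation:** $\|\cdot\|$ is the Euclidean norm, $B=\{x\in\mathbb R^d:\|x\|\le G\}$, $e_1$ is the first basis vector, and $\delta_y$ is the point mass at $y$. For a compact convex set $Z\ni0$, define the Huber function
$$\Psi_Z(\theta)=\max_{z\in Z}\Big\{\langle z,\theta\rangle-\frac{\|z\|^2}{2L}\Big\}.$$
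It is convex and non-negative, and its gradient is the projection of $L\theta$ onto $Z$.

## 3 PRELIMINARY

We consider
$$\min_{\theta\in\mathbb R^d}f(\theta)=\frac1m\sum_{i=1}^mF_i(\theta),$$
where $f$ is bounded below and $\Delta\ge f(\theta_0)-\inf f$. Client $i$ has a measurable stochastic gradient oracle $g_i(\theta,\xi)$. Samples are independent across clients, and i.i.d. across rounds.

**Assumption 3.1.** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2.** (Bounded Unbiased Gradient). For all $\theta$, we have $g_i(\theta,\xi)\in B$, $\mathbb E g_i(\theta,\xi)=\nabla F_i(\theta)$ and $\mathbb E\|g_i(\theta,\xi)-\nabla F_i(\theta)\|^2\le\sigma_i^2$.

These correspond to the smoothness, bounded-gradient and bounded-variance conditions used for NLA. Let $\mathcal U$ be the class of problems that satisfy them with given $d,L,G$.

**Assumption 3.3.** (Lipschitz Samples). Each $g_i(\cdot,\xi)$ is $L$-Lipschitz.

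This holds, for example, for minibatch gradients of $L$-smooth sample losses. Let $\mathcal S\subset\mathcal U$ be the class that also satisfies Assumption 3.3.

### 3.1 One-Message Strategies

A *rule* is a Borel function $a:B\times B\to[0,1]$. It is *symmetric* if $a(h,x)=a(x,h)$, and *positive* if $a(h,x)>0$ whenever $h\ne x$.

**Example 1:** NLA is the rule $a(h,x)=\mathbf 1\{\|x-h\|>\tau\|h\|\}$. Its defining equation overwrites a skipped vector by its predecessor, so we take the reference $h$ to be the last upload.

A rule has **order $p\ge1$** if $a^{1/p}$ is Lipschitz, $a(x,x)=0$, and $a(h,x)^{1/p}\ge c_0\|x-h\|$ for some $c_0>0$. A higher order means fewer uploads after small changes.

**Example 2:** For $\tau,\gamma>0$, the following version of NLA is symmetric and has order $p$:
$$a(h,x)=\min\Big\{1,\frac{\|x-h\|}{\tau\max\{\|h\|,\|x\|,\gamma\}}\Big\}^p.$$

*Remark* 3.1. For rules of order $p$, the constants $c,C$ and those implicit in $\asymp$ depend only on $p$, $G$, $c_0$ and the Lipschitz constant of $a^{1/p}$. They do not depend on $d$, $m$ or the noise law.

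## 4 METHODS

### 4.1 FEDERATED SGD WITH A ONE-MESSAGE RULE

---
**Algorithm 1** Lazy SGD with rule $a$

**Input:** initial value $\theta_0$, step size $\eta$

1: Each client uploads $h^i_{-1}=g_i(\theta_0,\xi^i_{-1})$.
2: **for** $t=0,1,\dots$ **do**
3: &emsp; Each client computes $x^i_t=g_i(\theta_t,\xi^i_t)$.
4: &emsp; With probability $a(h^i_{t-1},x^i_t)$, it uploads $h^i_t=x^i_t$. Otherwise $h^i_t=h^i_{t-1}$.
5: &emsp; The server sets $\theta_{t+1}=\theta_t-\frac\eta m\sum_ih^i_t$.
6: **end for**

---

All coin flips are independent. We call $h^i_t$ the *cache* and write $\mathcal F_t$ for the history before round $t$. With Example 1, this is the FedNLAA algorithm of Anonymous with one local step, no momentum, and a stabilizer large enough to keep the preconditioner constant. For a class $\mathcal P$ of problems, define
$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2,\qquad \operatorname{Floor}(a,\mathcal P)=\inf_{\eta>0}\ \sup_{\mathcal P}\ \limsup_{T\to\infty}\mathcal G_T.$$

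### 4.2 ERROR FLOOR ANALYSIS

**Theorem 4.1.** *Suppose $a(h,x)=0$ for some $h\ne x$. There are two convex two-client problems in $\mathcal S$ such that, however the server computes its iterates from the caches, one of them has $\limsup_T\mathcal G_T\ge\|x-h\|^2/432$. For NLA with $0<\tau\le1$,*
$$\frac{\tau^2G^2}{432}\le\operatorname{Floor}(a,\mathcal S)\le\operatorname{Floor}(a,\mathcal U)\le\tau^2G^2.$$

*Remark* 4.1. The lower bound covers servers that use momentum or AMSGrad. The convergence proof for FedNLAA bounds the same average $\mathcal G_T$, so a non-decaying term there is unavoidable.

**Theorem 4.2.** *A continuous rule has $\operatorname{Floor}(a,\mathcal S)=0$ if and only if it is symmetric and positive.*

**Theorem 4.3.** *Let $d\ge2$. A continuous rule has $\operatorname{Floor}(a,\mathcal U)=0$ if and only if*
$$a(h,x)=u(h)u(x)$$
*for an affine function $u$ that is positive on $B$.*

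*Remark* 4.2. The only rotation-invariant rules in Theorem 4.3 are constants, which ignore the gradients. Hence, under Assumptions 3.1–3.2 alone, no continuous, rotation-invariant and data-dependent modification of the NLA test removes the floor. The hard oracle in this theorem is allowed to depend on $\eta$.

### 4.3 CONVERGENCE ANALYSIS FOR SYMMETRIC RULES

**Theorem 4.4.** *Let $a$ be symmetric of order $p\ge1$. Set $V=\frac1m\sum_i\sigma_i^{2-p}$ if $p<2$, and $V=0$ otherwise. Under Assumptions 3.1–3.3, for every $\eta>0$ and $T\ge1/(\eta L)$,*
$$\mathcal G_T\le C\mathcal R,\qquad\text{where}\quad\mathcal R=\frac{\Delta}{\eta T}+(\eta L)^{2/p}+\frac{\eta LV}{m}.$$
*If $p\le2$, the expected fraction of these $T$ rounds in which client $i$ uploads is at most $C(\sigma_i^p+\mathcal R^{p/2})$.*

*Remark* 4.3. For $p=2$ and large $T$, take $\eta=\sqrt{\Delta/(LT)}$. Then $\mathcal G_T\le C\sqrt{L\Delta/T}$, and client $i$ uploads at most $C(\sigma_i^2T+\sqrt{L\Delta T})$ times in expectation. Neither the rule nor the step size uses the $\sigma_i$. A noiseless client uploads $\mathcal O(\sqrt T)$ times, however noisy the others are.

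**Theorem 4.5.** *Let $a$ be symmetric, $m\ge2$, $T\ge4$, $0<s\le G$ and $\alpha=a(se_1,-se_1)>0$. For every $\eta,\Delta>0$, some $m$-client problem in $\mathcal S$, with $\sigma_i\le s$ and initial gap at most $\Delta$, has*
$$\mathcal G_T\ge c\min\Big\{L\Delta,\ \frac{s^2}m,\ \sqrt{\frac{L\Delta s^2}{m\alpha T}}\Big\},$$
*where $c>0$ is absolute.*

**Corollary 4.1.** *Let $a$ be symmetric of order $p$. Fix $m\ge2$, $\Delta>0$ and $0<\sigma\le G$. Let $\mathcal G_T^*=\inf_\eta\sup\mathcal G_T$, where the supremum is over $m$-client problems in $\mathcal S$ with $\sigma_i\le\sigma$ and gap at most $\Delta$. For all sufficiently large $T$,*
$$\mathcal G_T^*\asymp\sqrt{\frac{L\Delta\,\sigma^{2-p}}{mT}}\qquad(1\le p<2),$$
$$c\,m^{-\frac p{p+2}}\Big(\frac{L\Delta}T\Big)^{\frac2{p+2}}\le\mathcal G_T^*\le C\Big(\frac{L\Delta}T\Big)^{\frac2{p+2}}\qquad(p\ge2).$$

*Remark* 4.4. Orders below two give linear speedup in $m$. Order two still gives the rate $T^{-1/2}$, and every higher order is polynomially slower.

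## 5 CONCLUSION

For constant-step SGD with bounded Lipschitz sample gradients, one stored message suffices for exact convergence. A continuous test achieves it precisely when it is symmetric and never surely skips a change. Among such rules of order $p$, the rate of SGD survives exactly up to $p=2$. Without Lipschitz samples, and for $d\ge2$, only the affine product rules remain.

We do not treat local steps, compression or the downlink. Clients that accumulate or reweight gradients are outside our class and can use fewer uploads. For $p\ge2$, our two bounds differ in their dependence on $m$.

## REFERENCES

Anonymous. Bidirectional communication-efficient non-convex adaptive federated learning. Manuscript.

A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

T. Chen, G. B. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. arXiv:1805.09965, 2018.

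T. Chen, Y. Sun, W. Yin. LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning. arXiv:2002.11360, 2020.

W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. *TMLR*, 2022.

H. S. Ghadikolaei, S. Stich, M. Jaggi. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. *AISTATS*, 2021.

D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, L. Shi. Stochastic event-triggered sensor schedule for remote state estimation. *IEEE Trans. Automatic Control*, 2015.

G. P. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 1999.

W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 1970.

B. Karimi, B. Miasojedow, E. Moulines, H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.

P. Richtárik et al. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. *ICML*, 2022.

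J. Sun, T. Chen, G. B. Giannakis, Z. Yang. Communication-efficient distributed learning via lazily aggregated quantized gradients. arXiv:1909.07588, 2019.

Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, G. Y. Li. Event-triggered gossip for distributed learning. arXiv:2602.19116, 2026.

# Appendix

## A PROOFS IN SECTION 4.2

### A.1 PROOF OF THEOREM 4.1

Put $y=(h+x)/2$, and let $Z$ be the segment with endpoints $\pm(h-x)/2$. Client 2 has exact gradients of $F_2=\Psi_Z-\langle y,\cdot\rangle$. These lie on the segment from $-h$ to $-x$, and hence in $B$. Client 1 has a linear loss. Its oracle returns $h$ with probability $2/3$ in the first problem and $1/3$ in the second, and returns $x$ otherwise. The two objectives
$$f_\pm=\tfrac12\big(\Psi_Z\pm\langle(h-x)/6,\cdot\rangle\big)$$
are convex and bounded below. Their gradients differ by $(h-x)/6$, so everywhere
$$\|\nabla f_+\|^2+\|\nabla f_-\|^2\ge\|h-x\|^2/72.$$

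In each problem, $h^1_{-1}=h$ with probability at least $1/3$. On this event the first cache never changes, so the iterates have the same conditional law in both problems. The two values of $\mathcal G_T$ therefore sum to at least $\|h-x\|^2/216$, which proves the first claim.

For NLA, take $\|h\|=G$ and $x=(1-\tau)h$. For the upper bound, note that $\|h^i_t-x^i_t\|\le\tau G$ always. Apply Lemma C.1 with $n=1$ and $\beta=\tau G$, and let $\eta\to0$. ∎

### A.2 PROOF OF THEOREM 4.2

**Necessity:** Positivity follows from Theorem 4.1. Suppose $a$ is positive but $a(x,x')\ne a(x',x)$. Let client 1 return $x$ or $x'$ with equal probabilities, at every $\theta$. The mean $y=(x+x')/2$ is interior to $B$. The cache is an irreducible two-state chain, whose stationary weights on $x'$ and $x$ are in the ratio $a(x,x'):a(x',x)$. Its long-run mean therefore differs from $y$. Lemma C.2, with exact gradients for client 2, gives a positive floor on $\mathcal S$.

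**Sufficiency:** First feed the rule with i.i.d. samples from a law $\mu$ on $B$, starting from any cache. We claim that, uniformly in $\mu$ and the initial cache,
$$\Big\|\frac1n\sum_{k<n}\mathbb Eh_k-\int x\,d\mu\Big\|\to0. \tag{A.1}$$
If not, compactness gives violating sequences with $n_j\to\infty$, $\mu_j\to\mu$ and $\pi_j=n_j^{-1}\sum_{k<n_j}\operatorname{Law}(h_k)\to\pi$ weakly. For continuous $\varphi$, telescoping gives
$$\iint a(h,x)(\varphi(x)-\varphi(h))\,d\pi_j(h)\,d\mu_j(x)=\mathcal O(1/n_j).$$
Put $r(x)=\int a(x,z)\,d\mu(z)$. In the limit,
$$r(x)\,\pi(dx)=\Big(\int a(h,x)\,d\pi(h)\Big)\mu(dx).$$

If $\mu=\delta_y$, then $r>0$ off $y$, so $\pi=\mu$. Otherwise $r>0$ everywhere, and $\pi=\rho\mu$ with the continuous density $\rho(x)=\int a(h,x)\,d\pi(h)/r(x)$. By symmetry,
$$\int a(h,x)(\rho(h)-\rho(x))\,d\mu(h)=0\quad\text{for all }x.$$
Choose $x$ to maximize $\rho$ on the support of $\mu$. Positivity forces $\rho$ to be constant $\mu$-almost everywhere. So $\pi=\mu$ in both cases, a contradiction.

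Given $\beta>0$, choose $n$ so that the left side of (A.1) is always at most $\beta/2$. Couple rounds $t,\dots,t+n-1$ of a client with a copy whose model is frozen at $\theta_t$, using the same samples and coins. Until their decisions differ, their samples and caches differ by at most $\eta nLG$, by Assumption 3.3. Since $a$ is uniformly continuous, the probability of any differing decision tends to zero with $\eta$, uniformly on $\mathcal S$. The hypothesis of Lemma C.1 thus holds for small $\eta$. Let $\eta\to0$ and then $\beta\to0$. ∎

### A.3 PROOF OF THEOREM 4.3

**Sufficiency:** Put $\varphi_y(h)=(h-y)/(u(h)u(y))$, which is bounded and Lipschitz in $y$ on $B\times B$. For any random $x\in B$ with mean $y$, affinity of $u$ gives
$$\mathbb E\big[a(h,x)(\varphi_y(x)-\varphi_y(h))\big]=\frac{u(h)\,\mathbb E(x-y)-(h-y)\,\mathbb Eu(x)}{u(y)}=y-h.$$
Apply this in each of $n$ consecutive rounds with $y=\nabla F_i(\theta_k)$, which moves by at most $\eta LG$ per round. Telescoping gives the hypothesis of Lemma C.1 with $\beta=\mathcal O(1/n+\eta nL)$, where the constant depends only on $u$ and $G$. Let $\eta\to0$ and then $n\to\infty$.

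**Necessity:** Assume $\operatorname{Floor}(a,\mathcal U)=0$. By Theorem 4.2, $a$ is symmetric and positive.

**Step 1: periodic noise must not bias the cache.** A *schedule* is a list $\nu_0,\dots,\nu_{N-1}$ of laws on finitely many rational points of $B$. All have the same mean $y$, interior to $B$, and $\nu_{N-1}=\delta_y$. Feed the rule with these laws cyclically. Observed once per period, the cache is a finite chain that can reach $y$ in one step from every state. Its long-run average over all rounds is therefore a constant $y+b$. We show that $b=0$.

Suppose $b\ne0$, and take $F_2$ and $\ell_0$ from Lemma C.2. Choose $0<\ell\le\ell_0/\sqrt d$ so that all support points lie in $\ell\mathbb Z^d$. Let client 2 round $\nabla F_2(\theta)$, coordinatewise and without bias, to the shifted lattice $\ell(\mathbb Z^d+e_1/N)$. Start at $\theta_0=0$. Whatever the upload decisions are,
$$-\frac{2\theta_t}{\eta\ell}\in\mathbb Z^d+\frac tNe_1.$$
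So $\theta_t$ determines $t\bmod N$. Let the oracle of client 1 sample from $\nu_j$ on the $j$th of these cosets, and return $y$ elsewhere. This oracle is unbiased for $F_1=\langle y,\cdot\rangle$ and follows the schedule. Lemma C.2 gives a floor independent of $\eta$, a contradiction.

**Step 2: two identities.** Fix a rational interior point $y$. Put $\varphi(h)=(h-y)/a(h,y)$ for $h\neq y$, and $\varphi(y)=0$. For a finitely supported $\nu$ with mean $y$, define
$$D_\nu(h)=h-y+\int a(h,x)(\varphi(x)-\varphi(h))\,d\nu(x).$$
Then $D_{\delta_y}\equiv0$ and $D_\nu(y)=0$. Over one period of a schedule in its stationary regime, the increments of $\varphi$ cancel in expectation. By Step 1,
$$\sum_t\mathbb ED_{\nu_t}(h_{t-1})=\sum_t\mathbb E(h_{t-1}-y)=0.$$

Append more and more copies of $\delta_y$ to a fixed list of laws. The stationary cache at the start of the period then converges in law to $\delta_y$. Hence the left sum vanishes for every finite list when the cache starts at $y$. Let $P_\mu$ be the cache's transition kernel under $\mu$. Subtracting the identities for the lists $(\mu,\dots,\mu,\nu)$ and $(\mu,\dots,\mu)$ gives
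$$(P_\mu^kD_\nu)(y)=0\quad\text{for all }k\ge1.$$

Now let $\mu$ and $\nu$ be two-point laws with mean $y$, supported on $\{h_1,h_2\}$ and $\{x_1,x_2\}$. By symmetry and positivity, $P_\mu^k(y,\cdot)\to\mu$. Taking $k=1$ and $k\to\infty$ gives
$$\int w(h)D_\nu(h)\,d\mu(h)=0\qquad\text{for }w=a(y,\cdot)\text{ and for }w=1. \tag{A.2}$$
By continuity, (A.2) also holds when the points are not rational.

**Step 3: solving the identities.** Write $A_h=a(h,\cdot)$ and $r_\nu=\int A_x\,d\nu(x)$. Then
$$D_\nu(h)=(h-y)\Big(1-\frac{r_\nu(h)}{A_y(h)}\Big)+\int(x-y)\frac{A_h(x)}{A_y(x)}\,d\nu(x).$$
Since $d\ge2$, we may place $\mu$ and $\nu$ on different lines through $y$. The contributions of the two terms to (A.2) are parallel to these lines, so each vanishes. Also, for any scalar function $k$, we have $\int(h-y)k(h)\,d\mu=0$ exactly when $k(h_1)=k(h_2)$, and likewise for $\nu$.

The first term, with $w=A_y$, shows that $r_\nu-A_y$ has equal values at $h_1$ and $h_2$. Let $h_2\to y$, vary $h_1$, and use continuity. We obtain
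$$r_\nu-A_y\ \text{ is a constant }j(\nu). \tag{A.3}$$

The second term shows that $\big(\int w(h)A_h\,d\mu(h)\big)/A_y$ has equal values at $x_1$ and $x_2$. As $x_2\to y$, its numerator has a positive limit, so $a(y,y)>0$. Varying $x_1$ as before,
$$\int w(h)A_h\,d\mu(h)\ \text{ is a multiple of }A_y,\qquad w\in\{1,A_y\}. \tag{A.4}$$

Statement (A.4) holds for every two-point law with mean $y$, so $r_\nu$ is a multiple of $A_y$. If $j(\nu)\ne0$, then (A.3) makes $A_y$ constant. Evaluating (A.3) at $y$ then gives $j(\nu)=\int A_y\,d\nu-A_y(y)=0$, a contradiction. So $j(\nu)=0$ for all $y$ and $\nu$, which says that every $A_h$ is affine.

Suppose $A_{h_1}$ and $A_{h_2}$ are linearly independent, and let $y=q_1h_1+q_2h_2$ lie strictly between $h_1$ and $h_2$. By (A.4), the function $\sum_kq_k\,a(y,h_k)A_{h_k}$ is a multiple of $A_y=\sum_kq_kA_{h_k}$. Hence $a(y,h_1)=a(y,h_2)$. Letting $y\to h_1$ gives $A_{h_1}(h_1)=A_{h_1}(h_2)$.

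Independence persists under small changes of $h_2$, so the affine function $A_{h_1}$ is constant. The same argument applies to $A_{h_2}$, contradicting independence. All the $A_h$ are therefore proportional, and $a(h,x)=u(h)u(x)$ with $u=A_0/\sqrt{a(0,0)}$. This $u$ is affine and positive. ∎

## B PROOFS IN SECTION 4.3

### B.1 PROOF OF THEOREM 4.4

Let $\Lambda\ge1$ be a constant fixed below. Until it is fixed, no other constant depends on it. Set
$$n=\Big\lfloor\frac1{2\Lambda\eta L}\Big\rfloor,\qquad\epsilon=\max\Big\{n^{-1/p},\sqrt{\frac V{mn}}\Big\}.$$
If $n=0$ or $\epsilon>G$, then $\mathcal R$ is bounded below by a constant and both claims are trivial. Assume otherwise.

We split the run into blocks. Condition on the history at the start of a block, and relabel that time as $0$. Put $g=\nabla f(\theta_0)$ and $\lambda=\max\{\epsilon,\|g\|/\Lambda\}$. Then $\lambda\le G$ and $n\lambda^p\ge1$. The block ends at
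$$N=\min\big\{n,\ \inf\{t\ge1:L\|\theta_t-\theta_0\|>\lambda\}\big\}.$$

**A shadow cache:** Fix a client and drop its index. Let $\mu$ be the law of its oracle at $\theta_0$, with mean $y$. Take $a_\lambda,r,s,\varphi$ from Lemma C.3. Let $\tilde x_t$ be the oracle's value at $\theta_0$ on the sample $\xi_t$. Start with $\tilde h_{-1}=h_{-1}$, and replace $\tilde h$ by $\tilde x_t$ exactly when the real client uploads. For $t<N$, Assumption 3.3 gives
$$\|x_t-\tilde x_t\|\le\lambda,\qquad\|h_t-\tilde h_t\|\le\lambda.$$
Since $a^{1/p}$ is Lipschitz,
$$|a(h_{t-1},x_t)-a_\lambda(\tilde h_{t-1},\tilde x_t)|\le C\lambda\,a_\lambda(\tilde h_{t-1},\tilde x_t)^{1-1/p}.$$
Write $r_t=r(\tilde h_{t-1})$. Jensen's inequality and $r_t\ge cs^p$ give, on $\{t<N\}$,
$$\mathbb E\big[|a(h_{t-1},x_t)-a_\lambda(\tilde h_{t-1},\tilde x_t)|\ \big|\ \mathcal F_t\big]\le C\frac\lambda s\,r_t. \tag{B.1}$$
As $\lambda\le s$, the conditional upload probability is at most $Cr_t$.

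**Bounding the uploads:** Let $\chi_t=\mathbf 1\{\|\tilde h_t-y\|>8s\}$, and consider a round $t<N$.

If $\chi_{t-1}=0$, then $r_t\le Cs^p$, so $\chi$ increases with probability at most $Cs^p$.

If $\chi_{t-1}=1$, Markov's inequality gives $\|\tilde x_t-y\|\le2s$ with probability at least $1/2$. On that event,
$$\|h_{t-1}-x_t\|\ge\|\tilde h_{t-1}-y\|-4s\ge\tfrac12\|\tilde h_{t-1}-y\|.$$
So $\chi$ drops to zero with probability at least $cr_t$.

In both cases, $\mathbb E[\chi_t-\chi_{t-1}\mid\mathcal F_t]\le-cr_t+Cs^p$. Summing and using $ns^p\ge1$,
$$\mathbb E\sum_{t<N}r_t\le Cns^p. \tag{B.2}$$
The expected number of uploads in the block is therefore also at most $Cns^p$.

**Bounding the accumulated error:** Let $d_t=\varphi(\tilde h_t)-\varphi(\tilde h_{t-1})$. By (C.2) and (B.1),
$$\big\|\mathbb E[d_t\mid\mathcal F_t]+\tilde h_{t-1}-y\big\|\le C\lambda s^{-p}r_t. \tag{B.3}$$
Put $M=\sum_{t<N}(d_t-\mathbb E[d_t\mid\mathcal F_t])$. Since $d_t=0$ unless there is an upload,
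$$\mathbb E\|M\|^2\le Cs^{2-2p}\cdot ns^p=Cns^{2-p}.$$
The sum $\sum_{t<N}(h_t-y)$ differs from $M$ by four terms:

1. The errors in (B.3), whose expected total norm is at most $Cn\lambda$ by (B.2).
2. The telescoping sum of the $d_t$, of norm at most $Cs^{1-p}\le C\lambda^{1-p}\le Cn\lambda$.
3. The index shift $\tilde h_{N-1}-\tilde h_{-1}$, of norm at most $2G\le Cn\lambda$, because $n\lambda\ge G^{1-p}$.
4. The differences $h_t-\tilde h_t$, of total norm at most $n\lambda$.

The martingales of different clients are orthogonal, because their increments are conditionally independent. Moreover,
$$\frac1m\sum_is_i^{2-p}\le C(V+\lambda^{2-p})\le Cmn\lambda^2.$$
Hence $W=\sum_{t<N}\big(\frac1m\sum_ih^i_t-g\big)$ satisfies, for some constant $C_1\ge1$,
$$\mathbb E\|W\|\le C_1n\lambda,\qquad L\|\theta_N-\theta_0\|\le\lambda+\eta LG\le C_1\lambda. \tag{B.4}$$
The last inequality uses $\eta L\le1/n\le\lambda^p\le\lambda G^{p-1}$.

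**Descent in one block:** Fix $\Lambda=12C_1^2$. We have $\theta_N-\theta_0=-\eta Ng-\eta W$ and $L\eta N\|g\|\le\lambda/2$. So $N<n$ implies $L\eta\|W\|>\lambda/2$. By (B.4), this has probability at most $C_1/\Lambda\le1/2$. Thus $\mathbb EN\ge n/2$. By smoothness,
$$\mathbb Ef(\theta_N)-f(\theta_0)\le-\frac{\eta n}2\|g\|^2+C_1\eta n\lambda\|g\|+\frac{C_1^2\lambda^2}{2L}.$$
Since $\|g\|\le\Lambda\lambda$ and $1/L\le4\Lambda\eta n$, the last two terms total at most $\eta n\Lambda^2\lambda^2/4$. Also $\Lambda^2\lambda^2\le\Lambda^2\epsilon^2+\|g\|^2$. Therefore
$$\mathbb Ef(\theta_N)-f(\theta_0)\le\frac{\eta n}4\big(\Lambda^2\epsilon^2-\|g\|^2\big). \tag{B.5}$$

**Summing over blocks:** Let $J\le T$ be the number of blocks that start before time $T$, and index $g$ and $\lambda$ by the block. Whether a block is counted is known at its start. These blocks have total length at most $T+n\le2T$, so $n\,\mathbb EJ\le4T$. Summing (B.5), and using $\epsilon^2\le C\mathcal R$,
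$$n\,\mathbb E\sum_{j<J}\big(\|g_j\|^2+\lambda_j^2\big)\le C\Big(\frac\Delta\eta+T\epsilon^2\Big)\le CT\mathcal R.$$
Within block $j$, we have $\|\nabla f(\theta_t)\|\le\|g_j\|+\lambda_j$. This proves $\mathcal G_T\le C\mathcal R$.

For $p\le2$, Jensen's inequality gives $s_i^p\le\sigma_i^p+\lambda_j^p$ in block $j$. By (B.2) and Hölder's inequality, the expected number of uploads of client $i$ is at most
$$Cn\,\mathbb E\sum_{j<J}(\sigma_i^p+\lambda_j^p)\le CT(\sigma_i^p+\mathcal R^{p/2}).\qquad∎$$

### B.2 PROOF OF THEOREM 4.5

All vectors are multiples of $e_1$, so we treat them as scalars. Set
$$\epsilon^2=\min\Big\{\frac{L\Delta}{20},\ \frac{s^2}{4000m},\ \sqrt{\frac{L\Delta s^2}{10^4m\alpha T}}\Big\},\qquad\psi=\Psi_{[-2\epsilon,2\epsilon]}.$$

**Small steps:** Suppose $4\epsilon^2(\eta LT+1)\le L\Delta$. Give every client exact gradients of $\psi$, and start at $\theta_0=\Delta/(2\epsilon)$. The gap is at most $\Delta$. Each round moves the model by at most $2\epsilon\eta$, so $\theta_t\ge2\epsilon/L$ for all $t\le T$. Thus $\mathcal G_T=4\epsilon^2$.

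**Large steps:** Otherwise, $\eta LT\ge L\Delta/(5\epsilon^2)\ge4$. Put $n=\lceil1/(\eta L)\rceil\le T/2$. The choice of $\epsilon$ gives
$$864\,m\epsilon^2(1+n\alpha)\le864\,m\epsilon^2\Big(2+\frac{5\epsilon^2\alpha T}{L\Delta}\Big)<s^2. \tag{B.6}$$
Give $m'=\lfloor m/2\rfloor\ge m/3$ clients the zero loss, with oracle values $\pm s$ equally likely. Give the others exact gradients of $\psi$, and start at $0$. Outside $I=[-2\epsilon/L,2\epsilon/L]$, we have $|f'|\ge\epsilon$.

By symmetry, each noisy cache has the law of a process that is redrawn independently with probability $\alpha$ in each round. Let $S$ be the sum of all noisy caches over rounds $t,\dots,t+n-1$. Given the redraw times, $S$ is a sum of independent signs, weighted by $s$ times the run lengths.

By Markov's inequality, with probability at least $1/2$ there are at most $2m'(1+n\alpha)$ runs. Their lengths total $m'n$. By Cauchy–Schwarz, the conditional variance $v$ of $S$ then satisfies
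$$v\ge\frac{s^2m'n^2}{2(1+n\alpha)}.$$
The conditional fourth moment is at most $3v^2$. The Paley–Zygmund inequality therefore gives $S^2\ge v/4$ with conditional probability at least $3/16$. With (B.6),
$$\mathbb P(|S|>6\epsilon mn)\ge3/32.$$

The other caches have magnitude at most $2\epsilon$. So if $\theta_t$ and $\theta_{t+n}$ both lie in $I$, then
$$|S|/m\le2\epsilon n+4\epsilon/(\eta L)\le6\epsilon n.$$
It follows that $\mathbb P(\theta_t\notin I)+\mathbb P(\theta_{t+n}\notin I)\ge3/32$. Summing over $t<T-n$ gives $\mathcal G_T\ge3\epsilon^2/128$. ∎

### B.3 PROOF OF COROLLARY 4.1

For the upper bounds, apply Theorem 4.4 with every $\sigma_i=\sigma$ and
$$\eta L=\min\big\{(L\Delta/T)^{p/(p+2)},\ \sqrt{mL\Delta/(VT)}\big\},$$
where the second entry is omitted if $V=0$. For large $T$, this gives
$$\mathcal G_T\le C(L\Delta/T)^{2/(p+2)}+C\sqrt{L\Delta V/(mT)}.$$
When $p<2$, the second term eventually dominates.

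For the lower bounds, use $\alpha\le Cs^p$ in Theorem 4.5. Take $s=\sigma$ if $p<2$. Take $s=(mL\Delta/T)^{1/(p+2)}$ if $p\ge2$; this is at most $\sigma$ for large $T$. ∎

## C LEMMAS

**Lemma C.1.** *Under Assumptions 3.1–3.2, suppose that for all $i$ and $t$,*
$$\Big\|\mathbb E\Big[\frac1n\sum_{k=t}^{t+n-1}h^i_k\ \Big|\ \mathcal F_t\Big]-\nabla F_i(\theta_t)\Big\|\le\beta.$$
*Then $\limsup_T\mathcal G_T\le\beta^2+\eta nLG^2$.*

*Proof.* Smoothness and Young's inequality give
$$\mathbb Ef(\theta_{t+n})\le\mathbb Ef(\theta_t)-\frac{\eta n}2\big(\mathbb E\|\nabla f(\theta_t)\|^2-\beta^2-\eta nLG^2\big).$$
Sum over $t<T$, use that $f$ is bounded below, and divide by $T$. ∎

**Lemma C.2.** *Let $a$ be continuous and positive, let $y$ be interior to $B$, and let $b\ne0$. There are a loss $F_2$ and constants $\ell_0,\zeta>0$ with the following property. Consider two clients with unbiased oracles and $\theta_0=0$. Suppose that*

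1. *$F_1=\langle y,\cdot\rangle$, its oracle takes values in $B$, and $t^{-1}\sum_{k<t}h^1_k\to y+b$ in probability;*
2. *the oracle of client 2 is always within $\ell_0$ of $\nabla F_2$.*

*Then the problem is in $\mathcal U$, and $\liminf_T\mathcal G_T\ge\zeta$, whatever the value of $\eta>0$.*

*Proof.* Let $Z$ be the centered ball of radius $\gamma=(G-\|y\|)/2$, and let $F_2=\Psi_Z-\langle y,\cdot\rangle$. Then $f=\Psi_Z/2$. Set
$$\ell_0=\min\Big\{\frac{\|b\|}{100},\frac\gamma2\Big\},\qquad\alpha=\min_{\|h-x\|\ge\ell_0}a(h,x)>0,\qquad\beta=\min\Big\{\frac19,\frac{\alpha\ell_0}{4G}\Big\}.$$
The second oracle has norm at most $\|y\|+\gamma+\ell_0\le G$, so the problem is in $\mathcal U$.

Call round $t$ *good* if $\|\nabla\Psi_Z(\theta_t)\|\le\ell_0$, and *bad* otherwise. In a good round, $\|\theta_t\|\le\ell_0/L$ and $\|x^2_t+y\|\le2\ell_0$. We show that, for all large $T$, the expected number of bad rounds before $T$ exceeds $\beta T$. This gives the lemma with $\zeta=\beta\ell_0^2/4$.

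Suppose this fails for arbitrarily large $T$. The indicator $\chi_t=\mathbf 1\{\|h^2_t+y\|>3\ell_0\}$ satisfies
$$\mathbb E[\chi_t\mid\mathcal F_t]\le(1-\alpha)\chi_{t-1}+\mathbf 1\{t\text{ is bad}\}.$$
Hence $\sum_{t<T}\mathbb E\chi_t\le(1+\beta T)/\alpha$. For large $T$, this gives $\mathbb E\sum_{t<T}\|h^2_t+y\|\le4\ell_0T$. By Markov's inequality, that sum is at most $\|b\|T/8$ with probability at least $2/3$.

Some fixed $t\in[T/2,T)$ is good with probability at least $1-3\beta\ge2/3$. With probability tending to one, $\|\sum_{k<t}(h^1_k-y)\|\ge\|b\|T/4$. For large $T$ these three events intersect, and on their intersection
$$\frac{\ell_0}L\ge\|\theta_t\|=\frac\eta2\Big\|\sum_{k<t}(h^1_k+h^2_k)\Big\|\ge\frac{\eta\|b\|T}{16}.$$
This is impossible for large $T$. ∎

**Lemma C.3.** *Let $a$ be symmetric of order $p$, let $\mu$ be any law on $B$ with mean $y$, and let $\lambda>0$. Define*
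$$a_\lambda=a+\lambda^p,\qquad r(h)=\int a_\lambda(h,x)\,d\mu(x),\qquad s^p=\lambda^p+\int\|x-y\|^p\,d\mu(x).$$
*Then*
$$r(h)\asymp s^p+\|h-y\|^p, \tag{C.1}$$
*and there is a measurable $\varphi:B\to\mathbb R^d$ such that, for every $h\in B$,*
$$\int a_\lambda(h,x)(\varphi(x)-\varphi(h))\,d\mu(x)=y-h,\qquad\|\varphi(h)\|\le Cs^{1-p}. \tag{C.2}$$

*Proof.* We have $a_\lambda(h,x)\asymp\|h-x\|^p+\lambda^p$. The upper bound in (C.1) follows from the triangle inequality. For the lower bound, Jensen's inequality gives $\|h-y\|\le\|h-x\|_{L^p(\mu)}$, and hence $\|x-y\|_{L^p(\mu)}\le2\|h-x\|_{L^p(\mu)}$.

The same comparison gives a constant $\kappa\ge1$ such that
$$a_\lambda(h,z)\le\kappa\big(a_\lambda(h,x)+a_\lambda(x,z)\big),\qquad r(z)\le\kappa\big(a_\lambda(z,h)+r(h)\big). \tag{C.3}$$
The second inequality follows from the first by integration. Let $Q(h,\cdot)$ be the probability measure with density $a_\lambda(h,x)/r(h)$ with respect to $\mu$. We claim that
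$$Q(h,\cdot)+Q^2(h,\cdot)\ge\frac{\mu}{12\kappa^2}\qquad\text{for every }h. \tag{C.4}$$

Fix $h$ and $x$. If $a_\lambda(h,x)\ge r(h)/(4\kappa)$, the density of $Q(h,\cdot)$ at $x$ is already large enough.

Otherwise, let $H=\{z:a_\lambda(h,z)\ge r(h)/2\}$. The density of $Q(h,\cdot)$ is below $1/2$ outside $H$, so $Q(h,H)\ge1/2$. For $z\in H$, we have $\kappa a_\lambda(h,x)\le a_\lambda(h,z)/2$. Then (C.3) gives
$$a_\lambda(z,x)\ge\frac{a_\lambda(h,z)}{2\kappa},\qquad r(z)\le3\kappa\,a_\lambda(h,z).$$
So $Q(z,\cdot)$ has density at least $1/(6\kappa^2)$ at $x$. Integrating over $z\in H$ proves (C.4).

By symmetry, $Q$ preserves the probability measure $\mu^*$ proportional to $r\mu$. The function $w(h)=(h-y)/r(h)$ has $\mu^*$-mean zero, and $\|w\|_\infty\le Cs^{1-p}$ by (C.1). Put $\bar Q=(Q+Q^2)/2$. By (C.4), $\bar Q$ contracts total variation by the factor $1-1/(24\kappa^2)$. Hence
$$v=\sum_{j\ge0}\bar Q^jw$$
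converges uniformly, with $\|v\|_\infty\le Cs^{1-p}$ and $(I-\bar Q)v=w$.

Finally, $I-\bar Q=(I-Q)(I+Q/2)$. So $\varphi=(I+Q/2)v$ satisfies $(I-Q)\varphi=w$. Multiplying by $-r(h)$ gives (C.2). ∎
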